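# How Large a New Dataset Can Be Generated from One Training Set?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong (2022) proposed generating data from a distribution within Jensen–Shannon divergence $\delta$ of the training distribution, and suggested that this tolerance should increase the number of samples that can be generated. We determine by how much. We require the output to look like an i.i.d. sample from one of $k$ such distributions, which may depend on the data distribution but not on the training set. For arbitrary data, $n$ training samples yield only a constant multiple of $n$, and a spike-and-slab mechanism is exactly optimal. For a regular $d$-parameter family, with a small fixed tolerance and error, the optimal size has order $n^{d/(d+1-k)}$ when $k\le d$ and is infinite when $k>d$. For $k=1$, the same exponents appear as the permitted error crosses $1/2,2/3,3/4,\dots$. We also find the dependence on $\delta$. The proof rests on a sharp quantitative form of the Hex theorem.

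## 1 INTRODUCTION

A trained generative model, such as a generative adversarial network (GAN) [2], can be sampled indefinitely. Its samples, however, follow a random distribution that depends on the training set. A large synthetic dataset exposes this dependence, and then no longer behaves like a sample from a fixed population. This paper studies the size at which that must happen when the population is allowed to differ from the original one.

### 1.1 Related Papers

Truong [1] trains a GAN on data perturbed by spike-and-slab noise, which keeps the generated distribution within a prescribed distance of the data distribution.

Axelrod et al. [3, 4] introduced *sample amplification*, the case $\delta=0$ of our problem. For $d$-dimensional Gaussian means and a small constant error, they show that $n$ samples can be turned into $n+\Theta(n/\sqrt d)$ samples. Cheu and Nayak [5] study i.i.d. output from a nearby distribution under differential privacy. Their algorithms output no more samples than they receive.

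Our problem is also related to *list replicability*. Dixon et al. [6] show that an estimate of $d$ coin biases can be confined to $d+1$ canonical values, but not to $d$. Chen et al. [7] determine the trade-off between list size and sample size up to logarithmic factors. Chase, Moran and Yehudayoff [8] relate lists of size $k$ to a single output of probability about $1/k$. Approximate replicability with shared randomness is studied in [9]. The unlimited regime in our main theorem is essentially the rounding result of [6]. The new regime is $2\le k\le d$, where exact list replicability is impossible.

The Hex theorem [10] gives a monochromatic crossing in every $d$-colouring of a $d$-dimensional grid. For fewer colours, Karasev [11] and Matdinov [12] bound the size of a monochromatic component from below. We need instead an upper bound on the length of a crossing. Our proof of it adapts the Besicovitch–Derrick length–volume argument; see [13] for other discrete versions. Our matching construction borrows from Shannon's folded signal curves [14] and Nash's successive corrugations [15].

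### 1.2 Motivations

Section 1.2 of [1] suggests that a weaker distance requirement should allow more new samples to be generated, but it does not count them. The motivating application there is a new variety of rice. A variety should be reproducible: repeating the procedure with fresh training data should give samples of the same variety, or at least of one from a short list. We ask how many samples can be produced under this requirement.

### 1.3 Contributions

- For arbitrary data distributions, we find the largest possible dataset exactly, for every $n$ (Theorem 2).
- For regular parametric families, we find its order jointly in $n$ and $\delta$ (Theorem 3). The upper bound covers all generators, including those whose output lies outside the family.
- We prove that every $K$-colouring of $\{0,\dots,N\}^d$ with $K\le d$ has a monochromatic crossing of length $O(N^{d/(d+1-K)})$, where diagonal steps are allowed. This order is sharp (Lemma 5 and Appendix B).
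- We show that two candidate distributions permit superlinear generation for every class that is totally bounded in total variation (Corollary 7).

### 1.4 Notations

Samples lie in a Euclidean space $\mathcal X$. We write $p^m$ for the $m$-fold product of $p$, $|\cdot|$ for the Euclidean norm, and $h_2$ for the binary entropy in bits. With densities taken relative to a common dominating measure, let

$$\omega(p,q)=\int\min(p,q)=1-\mathrm{TV}(p,q),\qquad H^2(p,q)=\int(\sqrt p-\sqrt q)^2,$$

$$\mathrm{JSD}(p,q)=1-\int\frac{p+q}{2}\,h_2\Big(\frac p{p+q}\Big).$$

The standard bounds $4t(1-t)\le h_2(t)\le2\sqrt{t(1-t)}$ give

$$\tfrac12H^2\le \mathrm{JSD}\le\min\{H^2,\mathrm{TV}\}.\tag{1}$$

Since $\int\sqrt{pq}=1-H^2/2$ is multiplicative under products, we also have

$$\mathrm{TV}(p^m,q^m)\le\sqrt m\,H(p,q),\qquad \omega(p^m,q^m)\le e^{-mH^2(p,q)/2}.\tag{2}$$

## 2 THEORETICAL RESULTS

We begin with the guarantee for the spike-and-slab mechanism.

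**Theorem 1** ([1, Lemma 3 and its proof]). *Let $X\sim p$. Let $Z$ be independent of $X$, equal to $0$ with probability $1-\gamma$, and drawn from a distribution $g$ otherwise. Then the law of $X+Z$ is within total variation $\gamma$ of $p$.*

To ask how many samples such a tolerance buys, fix $\delta\in[0,1)$, an integer $k\ge1$ and an error $\varepsilon\in(0,1)$. A *generator* is a Markov kernel $T$ from $\mathcal X^n$ to $\mathcal X^m$. We call it *valid* for a class $\mathcal P$ if, for each $p\in\mathcal P$, there are distributions $q_1,\dots,q_k$ on $\mathcal X$ and a probability vector $\alpha$ such that

$$\max_j\mathrm{JSD}(p,q_j)\le\delta,\qquad \mathrm{TV}\Big(Tp^n,\ \sum_{j=1}^k\alpha_jq_j^m\Big)\le\varepsilon.\tag{3}$$

The *candidates* $q_j$ need not belong to $\mathcal P$. Let $m^*$ be the supremum of the sizes $m$ for which a valid generator exists. Returning the training set shows that $m^*\ge n$.

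The function $\phi(\gamma)=h_2(\gamma/2)-h_2(\gamma)/2$ equals $\mathrm{JSD}(\mathrm{Ber}(0),\mathrm{Ber}(\gamma))$. It increases strictly from $0$ to $1$ on $[0,1]$.

**Theorem 2.** *Let $\mathcal P$ consist of all distributions on $\mathcal X$, and let $\gamma=\phi^{-1}(\delta)$. For every $k$, a valid generator exists if and only if*

$$\Pr[\mathrm{Bin}(m,1-\gamma)>n]\le\varepsilon.$$

*In particular, $m^*=n/(1-\gamma)+O(\sqrt n)$ for fixed $\delta$ and $\varepsilon$.*

*Proof.* We modify the mechanism of Theorem 1 so that a slab draw consumes no training sample. Fix any $g$. Independently for each output, draw from $g$ with probability $\gamma$, and otherwise take the next unused training sample. If none is left, output anything. The result can be coupled with an i.i.d. sample from $q=(1-\gamma)p+\gamma g$ so that the two agree unless the training set runs out. Data processing gives $\mathrm{JSD}(p,q)\le\phi(\gamma)$, so the condition is sufficient.

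For necessity, we use the standard device of a random support. Let $p$ be uniform on a set $S$ of $J$ independent points drawn from an atomless distribution. The points of $S$ that were not sampled are independent of the output. Hence, almost surely, the output contains at most $n$ distinct points of $S$. By Fubini's theorem, we can fix a set $S$ of $J$ distinct points for which this holds.

For a candidate $q$, put $S'=\{x\in S:q(\{x\})\le J^{-1/2}\}$. Then $p(S')\ge1-J^{-1/2}$. Apply data processing to the indicator of $S'$. Since JSD is uniformly continuous on pairs of Bernoulli laws, we obtain $q(S')\ge1-\gamma-o(1)$ as $J\to\infty$, uniformly in $q$.

Under $q^m$, some point of $S'$ is repeated with probability at most $m^2J^{-1/2}$. Thus the mixture in (3) produces more than $n$ distinct points of $S$ with probability at least $\Pr[\mathrm{Bin}(m,1-\gamma)>n]-o(1)$. Letting $J\to\infty$ proves necessity. ∎

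The answer is very different when the data come from a parametric family. We call $\{p_\theta:\theta\in\Theta\}$ *regular of dimension $d$* if $\Theta\subset\mathbb R^d$ is closed and convex with nonempty interior, and there are a constant $A\ge1$ and estimators $\hat\theta_n$ such that

$$H(p_\theta,p_{\theta'})\le A|\theta-\theta'|,\qquad \mathbb E_\theta|\hat\theta_n-\theta|\le A/\sqrt n\tag{4}$$

for all $\theta,\theta'\in\Theta$ and $n\ge1$. For $1\le K\le d$, write

$$\kappa=\frac{K-1}{d+1-K},\qquad\text{so that}\qquad 1+\kappa=\frac d{d+1-K}.$$

**Theorem 3.** *For every regular family of dimension $d$, there is $\delta_0>0$ such that the following hold for all $n\ge1$ and $0\le\delta\le\delta_0$. The constants $c,C>0$ depend only on the family, $k$ and $\varepsilon$.*

*(a) If $K<k/(1-\varepsilon)<K+1$ for an integer $1\le K\le d$, then*

$$c\,n(1+n\delta)^{\kappa}\ \le\ m^*\ \le\ C\,n(1+n\delta)^{\kappa}.$$

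*(b) If $k/(1-\varepsilon)>d+1$, then $m^*=\infty$ when $n\delta\ge C$, and $m^*\le Cn$ when $n\delta\le c$.*

When $k\le d$ and $\varepsilon<1/(k+1)$, part (a) applies with $K=k$ and gives $m^*\asymp n^{d/(d+1-k)}$ for fixed $\delta>0$. At the transition values $k/(1-\varepsilon)\in\{2,\dots,d+1\}$, monotonicity places $m^*$ between the two neighbouring orders. We do not determine it there.

The proof uses three lemmas. The first is a rounding scheme, which is constructed in Appendix A.

**Lemma 4.** *There is a constant $C_d$ with the following property. For $1\le K\le d$ and $R\ge0$, there is a Borel map $\Psi:\mathbb R^d\to\mathbb R^d$ with $|\Psi(x)-x|\le R$ under which the image of every closed unit ball is a union of at most $K$ sets of diameter at most $C_d(1+R)^{-\kappa}$. For $K=d+1$ and $R\ge C_d$, the same holds with diameter $0$.*

For $d=K=2$, the idea is to cut the plane into thin zigzag strips, so that a unit ball meets at most two of them. A strip is about $R$ times longer than the distance it advances. A unit step inside it can therefore be reported as a step of order $1/R$.

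The second lemma is the quantitative Hex theorem, which is proved in Appendix B.

**Lemma 5.** *Let $1\le K\le d$ and $N\ge1$. Let $G$ be a graph on $\{0,\dots,N\}^d$ in which any $K+1$ distinct vertices of a unit cube include two adjacent ones. Then two opposite faces of the grid are joined by a path in $G$ with at most $(\sqrt d\,N)^{1+\kappa}$ edges.*

The third lemma produces such a graph from any valid generator.

**Lemma 6.** *Let $T$ be valid for a regular family, and let $K\ge1$ be an integer with $\zeta:=\frac{1-\varepsilon}k-\frac1{K+1}>0$. Put*

$$\tau=\sqrt{(2/m)\ln(2K/\zeta)}.$$

*One can choose a candidate $q_\theta$ for each $p_\theta$ so that any $K+1$ parameters at pairwise distance at most $\zeta/(2A\sqrt n)$ include two with $H(q_\theta,q_{\theta'})<\tau$.*

*Proof.* Write $M_\theta=Tp_\theta^n$. We have $\min(M_\theta,\sum_j\alpha_jq_j^m)\le\sum_j\min(M_\theta,q_j^m)$. By (3), some candidate $q_\theta$ therefore satisfies $\omega(M_\theta,q_\theta^m)\ge(1-\varepsilon)/k$.

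Let $\theta_0,\dots,\theta_K$ be parameters as in the statement. By (2), (4) and data processing, $\mathrm{TV}(M_{\theta_0},M_{\theta_j})\le\zeta/2$. Hence

$$\omega(M_{\theta_0},q_{\theta_j}^m)\ge\frac1{K+1}+\frac\zeta2\qquad(0\le j\le K).$$

Nonnegative numbers satisfy $\sum_ju_j\le\max_ju_j+\sum_{i<j}\min(u_i,u_j)$. Apply this to $u_j=\min(M_{\theta_0},q_{\theta_j}^m)$ and integrate. If all the Hellinger distances were at least $\tau$, then (2) would give

$$1+\frac{(K+1)\zeta}2\le1+\binom{K+1}2e^{-m\tau^2/2}=1+\frac{(K+1)\zeta}4,$$

which is false. ∎

The lower bound in Theorem 3 is attained by the following generator.

> **Algorithm 1: Fit, round and sample**
>
> *Parameters:* $\rho>0$, $R\ge0$, $K$ and $m$. Let $\Psi$ be the map of Lemma 4.
>
> 1. Compute $\hat\theta_n$ from the training set.
> 2. Let $\tilde\theta$ be the point of $\Theta$ nearest to $\rho\,\Psi(\hat\theta_n/\rho)$.
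> 3. Output $m$ independent draws from $p_{\tilde\theta}$.

*Proof of Theorem 3.*

**Lower bounds.** In case (b), set $K=d+1$. In both cases, $\xi:=\varepsilon-(1-k/K)_+$ is positive. Choose

$$\rho=\frac{2A}{\xi\sqrt n},\qquad 1+R=\frac{\sqrt\delta}{A\rho}=\frac{\xi\sqrt{n\delta}}{2A^2}.$$

If $R<0$, then $n\delta$ is bounded, and $m^*\ge n$ proves the lower bound in (a). In (b), the assumption $n\delta\ge C$ ensures $R\ge C_d$ if $C$ is large enough. We may thus run Algorithm 1.

Fix $\theta$. By Markov's inequality, the event $E=\{|\hat\theta_n-\theta|\le\rho\}$ has probability at least $1-\xi/2$. Projection onto $\Theta$ is $1$-Lipschitz. On $E$ we therefore have $|\tilde\theta-\theta|\le(1+R)\rho=\sqrt\delta/A$, and so $\mathrm{JSD}(p_\theta,p_{\tilde\theta})\le\delta$ by (1) and (4).

The values of $\tilde\theta$ on $E$ form at most $K$ sets of diameter at most $\Delta$, where $\Delta=C_d\rho(1+R)^{-\kappa}$ in (a) and $\Delta=0$ in (b). Pick one point $\theta_j$ from each set. Let $\alpha_j$ be the probability that $\theta_j$ is the chosen point nearest to $\tilde\theta$, with ties broken by index. Convexity of total variation and (2) give

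$$\mathrm{TV}\Big(Tp_\theta^n,\sum_j\alpha_jp_{\theta_j}^m\Big)\le\frac\xi2+A\sqrt m\,\Delta.$$

Keeping the $k$ largest weights and renormalizing changes the mixture by at most $(1-k/K)_+$ in total variation. The generator is therefore valid whenever $A\sqrt m\,\Delta\le\xi/2$. In (b), this holds for all $m$. In (a), it holds for $m\le c\,n(n\delta)^\kappa$, which together with $m^*\ge n$ gives the claim.

**Upper bounds.** We first show that

$$|\theta-\theta'|\le12A\,H(p_\theta,p_{\theta'})\qquad\text{whenever }|\theta-\theta'|\le1.\tag{5}$$

Write $H=H(p_\theta,p_{\theta'})$. The case $H>1/2$ is immediate. Otherwise, for every positive integer $v\le1/(4H^2)$, (2) and (4) give

$$\frac{2A}{\sqrt v}\ge\mathbb E_\theta|\hat\theta_v-\theta|+\mathbb E_{\theta'}|\hat\theta_v-\theta'|\ge|\theta-\theta'|\,\omega(p_\theta^v,p_{\theta'}^v)\ge\frac{|\theta-\theta'|}2.$$

Take $v=\lfloor1/(4H^2)\rfloor\ge1/(8H^2)$, or let $v\to\infty$ if $H=0$. This proves (5).

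After a translation, $\Theta$ contains a cube $[0,\ell]^d$ with $0<\ell\le1/\sqrt d$. Set $\delta_0=(\ell/(96A))^2$. In case (a), take any valid generator, let $\zeta,\tau,q_\theta$ be as in Lemma 6, and now choose

$$\rho=\frac1{\sqrt n}\min\Big\{\frac\zeta{2A\sqrt d},\frac\ell2\Big\},\qquad N=1+\Big\lfloor\frac{48A\sqrt\delta}\rho\Big\rfloor.$$

Then $48A\sqrt\delta\le N\rho\le\ell$. Join two vertices $x,y$ of a common unit cube of $\{0,\dots,N\}^d$ when $H(q_{\rho x},q_{\rho y})<\tau$. By Lemma 6, this graph satisfies the hypothesis of Lemma 5.

Let $x,y$ be the ends of the path given by Lemma 5. The triangle inequality, (1) and (5) yield

$$\tau(\sqrt d\,N)^{1+\kappa}\ \ge\ H(q_{\rho x},q_{\rho y})\ \ge\ \frac{N\rho}{12A}-2\sqrt{2\delta}\ \ge\ \frac{N\rho}{48A}.$$

Since $\tau$ is a constant multiple of $m^{-1/2}$, we obtain

$$m\le C'\rho^{-2}N^{2\kappa}\le C\,n(1+n\delta)^\kappa.$$

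In case (b), apply Lemma 6 with $K=\lfloor k/(1-\varepsilon)\rfloor$, and define $\rho$ by the same formula. Take $K+1$ equally spaced parameters on a segment of length $\rho$ in the cube. If $n\delta$ is small enough, then $2\sqrt{2\delta}\le\rho/(24AK)$. By (1) and (5), the chosen candidates are then at pairwise Hellinger distance at least $\rho/(24AK)$. Lemma 6 forces $\tau>\rho/(24AK)$, so $m\le Cn$. ∎

## 3 EXAMPLES

### 3.1 Gaussian data

The family $\mathcal N(\theta,I_d)$, $\theta\in\mathbb R^d$, satisfies (4) with the sample mean and $A=\sqrt d$. For $d=3$, fixed $\delta>0$ and large $n$, the results are as follows.

| Number of candidates, with $\varepsilon<1/4$ | Error, with one candidate | Order of $m^*$ in either case |
|---|---|---|
| $k=1$ | $0<\varepsilon<1/2$ | $n$ |
| $k=2$ | $1/2<\varepsilon<2/3$ | $n^{3/2}$ |
| $k=3$ | $2/3<\varepsilon<3/4$ | $n^3$ |
| $k\ge4$ | $3/4<\varepsilon<1$ | $\infty$ |

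For this family, the order $n^{1+\kappa}$ in Theorem 3(a) holds for every fixed $\delta\in(0,1)$, with constants depending also on $\delta$. The lower bound follows from monotonicity in $\delta$.

For the upper bound, put $u=(1-\delta)/4$ and $J=\lceil u^{-2}\rceil$. Choose $D\ge1$ with $\Pr[|\mathcal N(0,1)|>D]\le u^2$. Use the graph from the preceding proof, but with $N=\lceil4DJ/\rho\rceil=O(\sqrt n)$. Suppose the path from Lemma 5 crosses in direction $i$. Each step changes $\theta_i$ by at most $\rho\le1/2$, so the path visits $J+1$ parameters $\theta$ whose slabs $S_\theta=\{x:|x_i-\theta_i|\le D\}$ are disjoint.

Let $q$ be the candidate at the start of the path, and suppose that $\tau(\sqrt d\,N)^{1+\kappa}\le2u$. For each of these parameters, Cauchy–Schwarz and (1) give

$$\sqrt{q(S_\theta)}+u\ \ge\int\sqrt{p_\theta q}\ \ge\int\sqrt{p_\theta q_\theta}-H(q,q_\theta)\ \ge\ 4u-2u.$$

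The slabs then have total $q$-mass at least $(J+1)u^2>1$, which is impossible. Hence $\tau(\sqrt d\,N)^{1+\kappa}>2u$, and $m=O(n^{1+\kappa})$.

### 3.2 Data on a finite alphabet

The distributions on $d+1$ points form a regular family of dimension $d$. Let $\Theta$ be the standard simplex, viewed inside its affine hull, and put $\sqrt{p_\theta}=\theta/|\theta|$. Both this map and its inverse $v\mapsto v/\sum_iv_i$ are Lipschitz. The empirical distribution $\hat p$ satisfies

$$\mathbb E\,H^2(\hat p,p)\le\sum_{i:\,p_i>0}\frac{\mathbb E(\hat p_i-p_i)^2}{p_i}\le\frac dn.$$

Thus (4) holds. For example, on three symbols with $k=2$, $\varepsilon<1/3$ and $\delta\le\delta_0$, we have $m^*\asymp n+\delta n^2$.

### 3.3 Nonparametric data

**Corollary 7.** *Let $\mathcal P$ be totally bounded in total variation, and fix $\delta>0$, $k\ge2$ and $\varepsilon\in(0,1)$. Then $m^*\ge c\,n^{1+c}$ for some $c>0$ and all $n$.*

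*Proof.* By monotonicity, we may assume $k=2$ and $\varepsilon<1/3$. Put $\eta=\delta/4$, take a finite $\eta$-net of $\mathcal P$, and let $\mu$ be its average. Approximate the densities of the net elements within $\eta$ in $L^1(\mu)$ by functions constant on the cells of a finite partition $B_0,\dots,B_d$. Adding empty cells if needed, assume $d\ge2$.

Let $\nu_i=\mu(\cdot\mid B_i)$, with $\nu_i=\mu$ when $\mu(B_i)=0$. The operator $Up=\sum_ip(B_i)\nu_i$ contracts total variation and moves each net element by at most $\eta$. Hence $\mathrm{TV}(Up,p)\le3\eta$ for all $p\in\mathcal P$.

Apply the generator of Section 3.2 to the cell labels, with tolerance $\min\{\delta_0,\eta^2/2\}$. Replace each output label $i$ by an independent draw from $\nu_i$. By (1) and (2), the resulting candidates are within total variation $\eta$ of $Up$. They are therefore within total variation $\delta$ of $p$, and (1) bounds their JSD from $p$ by $\delta$. The dataset has size of order $n^{d/(d-1)}$. ∎

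The corollary applies, for instance, to densities on a cube with a common Lipschitz bound. Theorem 2 shows that some assumption on the class is necessary.

## A Proof of Lemma 4

For $K=1$, take the identity. Let $2\le K\le d$, and put $s=K-1$ and $r=d-s$, so that $\kappa=s/r$. Set

$$a=2^{r+1},\qquad a_0=1,\qquad a_t=2^{r+1-t}\quad(1\le t\le r).$$

Then $\sum_{t=0}^ra_t<a$, and $\sum_{u>t}a_u=a_t-2$ for $t\ge1$.

Let $\sigma(y)=\operatorname{dist}(y,2\mathbb Z)$. This function is $1$-Lipschitz and maps every closed interval of length $2$ onto $[0,1]$. For a real number $b\ge2a$, define $f:\mathbb R^d\to\mathbb R^s$ by

$$f_l(x)=x_l+\sum_{t=1}^ra_t\,\sigma(b^tx_{l+t}),\qquad 1\le l\le s.$$

The map $f$ is $ab^r$-Lipschitz in the sup norm. A *strip* is a set $W=f^{-1}(Q)$, where $Q$ is a translate of $[0,1]^s$.

**Step 1: paths in a strip are long.** All paths below are polygonal. The oscillation of a continuous function on a path, written $\operatorname{osc}$, is its maximum minus its minimum. If $\operatorname{osc}(x_i)\ge jw$ for an integer $j$, then the path contains $j$ non-overlapping subpaths on each of which $\operatorname{osc}(x_i)\ge w$.

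We claim that, for $0\le l\le s$ and $1\le t\le r$, every path in $W$ satisfies

$$\operatorname{osc}(x_{l+t})\ge2b^{-t}\quad\Longrightarrow\quad\text{length}\ge(4a)^{-l}\,b^{\,l-t}.\tag{6}$$

This is clear for $l=0$. Let $l\ge1$, assume (6) for $l-1$ and all $t$, and take a path with $\operatorname{osc}(x_{l+t})\ge2b^{-t}$.

The term of $f_l$ with index $t$ has oscillation exactly $a_t$. The later terms have total oscillation at most $a_t-2$, and $f_l$ itself has oscillation at most $1$. The sum of the earlier terms must therefore have oscillation at least $1$. Thus

$$\sum_{u=0}^{t-1}a_ub^u\operatorname{osc}(x_{l+u})\ge1,$$

and some $u<t$ has $\operatorname{osc}(x_{l+u})\ge b^{-u}/a$.

The path then contains $\lfloor b/(2a)\rfloor\ge b/(4a)$ non-overlapping subpaths with $\operatorname{osc}(x_{l+u})\ge2b^{-(u+1)}$. Apply (6) with the pair $(l-1,u+1)$ to each of them. The total length is at least

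$$\frac b{4a}\,(4a)^{-(l-1)}b^{\,l-u-2}=(4a)^{-l}b^{\,l-u-1}\ge(4a)^{-l}b^{\,l-t}.$$

This proves (6).

**Step 2: a slowly varying map on each strip.** Let $d_W(x,y)\in[0,\infty]$ be the infimum of the lengths of paths in $W$ from $x$ to $y$. Put $\lambda=4(4a/b)^s$. We claim that

$$|x_i-y_i|\le a+\lambda\,d_W(x,y)\qquad(x,y\in W,\ 1\le i\le d).\tag{7}$$

For $i\le s$, the definition of $f_i$ gives $|x_i-y_i|\le1+\sum_{t\ge1}a_t<a$. For $i=s+t$, the claim is clear if $|x_i-y_i|<2b^{-t}$. Otherwise, any path from $x$ to $y$ contains at least $|x_i-y_i|b^t/4$ non-overlapping subpaths to which (6) applies with $l=s$. Its length is then at least $|x_i-y_i|/\lambda$. This proves (7).

Following McShane's extension formula [16], define $\psi_W:W\to\mathbb R^d$ by

$$\psi_{W,i}(x)=\inf_{y\in W}\{y_i+\lambda\,d_W(x,y)\}.$$

By (7) and the triangle inequality,

$$|\psi_W(x)-x|\le a\sqrt d,\qquad|\psi_W(x)-\psi_W(x')|\le\lambda\sqrt d\,d_W(x,x').\tag{8}$$

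**Step 3: choosing a strip.** We use the classical cover by shifted grids. Put $\eta=1/(2s+2)$. For $j=0,\dots,s$, family $j$ consists of the cubes

$$Q=2\eta j(1,\dots,1)+v+[0,1]^s,\qquad v\in\mathbb Z^s.$$

The *core* of $Q$ is the corresponding translate of $[\eta,1-\eta]^s$. A real number is at distance less than $\eta$ from $2\eta j+\mathbb Z$ for at most one $j$. There are $s$ coordinates and $s+1$ families, so the cores cover $\mathbb R^s$. Distinct cores in one family are at sup-distance at least $2\eta$.

Let $Q(x)$ be the cube with least family index whose core contains $f(x)$, and define

$$\Psi_0(x)=\psi_{f^{-1}(Q(x))}(x).$$

Let $B$ be a closed ball of radius $\rho_0=\eta/(2ab^r)$. Then $f(B)$ has sup-diameter at most $\eta$, so it meets at most one core in each family. Thus $Q(x)$ takes at most $s+1=K$ values on $B$.

For each such value $Q$, we have $f(B)\subset Q$. Hence $B$ lies in the strip $W=f^{-1}(Q)$, and $d_W$ agrees with the Euclidean distance on $B$. By (8), $\Psi_0(B)$ is a union of at most $K$ sets of diameter at most $2\lambda\sqrt d\,\rho_0$. The same observation shows that $\Psi_0$ is continuous on each of the countably many Borel sets $\{x:Q(x)=Q\}$, so it is Borel.

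**Step 4: rescaling.** Put $\Psi(x)=\Psi_0(\rho_0x)/\rho_0$. This map moves points by at most $C_1b^r$, where $C_1=2a^2\sqrt d/\eta$. It sends each unit ball to at most $K$ sets of diameter at most $8\sqrt d\,(4a/b)^s$.

If $R\ge C_1(2a)^r$, choose $b=(R/C_1)^{1/r}$. The diameter bound is then $O_d(R^{-s/r})$, as required. For smaller $R$, the identity works once $C_d$ is large enough.

Finally, for $K=d+1$, use Step 3 with $s=d$ and $f(x)=x$, and let $\Psi_0(x)$ be the centre of $Q(x)$. A ball of radius $\eta/2$ has at most $d+1$ images. After rescaling, the displacement is at most $\sqrt d/\eta$. ∎

## B Proof of Lemma 5

Suppose that $M\ge1$ and that every path joining two opposite faces has at least $M$ edges. It suffices to show $M^{d+1-K}\le(\sqrt d\,N)^d$, since this also rules out the absence of such a path.

For a grid point $x$, define

$$F_i(x)=\min\{M,\ \operatorname{dist}_G(x,\{z:z_i=0\})\},\qquad1\le i\le d.$$

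Then $F_i=0$ on the face $x_i=0$ and $F_i=M$ on the face $x_i=N$. Each $F_i$ changes by at most $1$ along an edge of $G$.

Extend $F$ affinely over the standard triangulation of $[0,N]^d$, which has $d!$ simplices in each unit cube. The Poincaré–Miranda theorem states that a continuous map from a cube to $\mathbb R^d$ has a zero if, for every $i$, its $i$th coordinate is nonpositive on the $i$th lower face and nonnegative on the $i$th upper face. Applied to $F-y$, it shows that the image of $F$ contains every $y\in[0,M]^d$.

Consider a simplex with vertices $x^0,\dots,x^d$. Its image has volume $|\det Y|/d!$, where $Y$ has columns $F(x^i)-F(x^0)$. Among these vertices, choose a maximal independent set containing $x^0$. By hypothesis, it has at most $K$ elements. Every other vertex $x^i$ is adjacent to some $x^j$ in this set, and a column operation replaces its column by $F(x^i)-F(x^j)$.

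After these operations, at most $K-1$ columns have norm exceeding $\sqrt d$, and those have norm at most $\sqrt d\,M$. Hadamard's inequality gives $|\det Y|\le d^{d/2}M^{K-1}$. Summing over the $d!\,N^d$ simplices, we obtain

$$M^d\le N^dd^{d/2}M^{K-1}.$$

This proves the lemma. ∎

**Sharpness.** Given a $K$-colouring of the grid, join equally coloured vertices of a common unit cube. Lemma 5 then gives a monochromatic crossing with $O(N^{d/(d+1-K)})$ edges. This order is clearly attained when $K=1$.

For $2\le K\le d$ and large $N$, choose $b$ in Appendix A so that $N\rho_0=2a$, and colour $z$ by the family index of $Q(\rho_0z)$. As in Step 3, a monochromatic path scaled by $\rho_0$ stays in a single strip. By (7), a scaled crossing has length at least $a/\lambda$. The number of its edges is therefore at least

$$\frac a{\lambda\rho_0\sqrt d}\asymp b^{d}\asymp N^{d/(d+1-K)}.$$
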